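# Quantum Regret in Smooth MDPs with Continuous States and Actions: Where the Quadratic Speedup over Actions Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of average-reward Markov decision processes (MDPs) with $d$-dimensional states, $m$-dimensional actions, bounded bias span, and rewards and transition laws that are Hölder of any order $\alpha>0$. The learner may make one uncharged call per time step to a quantum simulator or its inverse. Amplitude estimation combined with Grover search over actions suggests an expected regret of $T^{s/(\alpha+s)+o(1)}$ with $s=d+m/2$. We prove that this is the minimax rate when $\alpha\le 2+2/d$, and for every $\alpha$ when the action set is finite and fixed. For continuous actions, we prove that it is unattainable when $\alpha>\min\{4,2+6/d\}$. With a one-dimensional state, the quadratic speedup over actions therefore ends exactly at $\alpha=4$. For $d=m=1$ we determine the minimax exponent at every smoothness: it is $3/(2\alpha+3)$ for $\alpha\le4$ and $(2\alpha-2)/(\alpha^2+2\alpha-2)$ for $\alpha\ge4$. The upper bounds use a new quantum Bellman backup and a planner that needs polylogarithmically many backups and no mixing assumption. We count oracle calls, not gates.

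## 1 Introduction

**Continuous MDPs.** Ortner and Ryabko [2] gave regret bounds for average-reward MDPs whose rewards and transitions are Hölder continuous in the state. Ref. [1] brought this problem into the quantum setting. Its algorithm replaces the state space by a net and uses two speedups: amplitude estimation for expectations, and maximum finding over a finite action set. It leaves three questions open. Do other discretizations give smaller regret? What is the lower bound? What happens with continuous actions? We address these together.

**A natural guess.** Polynomials on cells of side $w=\epsilon^{1/\alpha}$ approximate an $\alpha$-smooth function to accuracy $\epsilon$. There are $w^{-d}$ state cells. Searching the action cells should take $w^{-m/2}$ evaluations, each costing $1/\epsilon$ calls. A budget of $T$ calls would then give regret
$$T^{s/(\alpha+s)},\qquad s=d+m/2. \tag{1}$$
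Evaluating every action cell instead corresponds to $s=d+m$.

For the maximum of a single Hölder function, search gives a quadratic saving at every smoothness [5]. A policy, however, must maximize at all states, and one state cell can contain many different best actions. We show that this is harmless at low smoothness and changes the exponent at high smoothness.

**Our contribution.** We assume smoothness, a known bound on the bias span, and a linear budget of uncharged simulator calls (Section 3). There are three results.

- We prove upper and lower regret bounds for all $d,m,\alpha$. They give minimax expected regret $T^{s/(\alpha+s)+o(1)}$ in the following cases.

| Setting | $s$ |
|---|---|
| fixed finite action set, any $d$ and $\alpha$ | $d$ |
| any $d$ and $m$, $\alpha\le 2+2/d$ | $d+m/2$ |
| $d=m=1$, $\alpha\ge4$ | $2-2/\alpha$ |
| $d=1$, $4\le\alpha<m$ | $\alpha/4+m/2$ |

  For $m\ge1$, the guess (1) is false whenever $\alpha>\min\{4,2+6/d\}$. For fixed $m$, our lower bound on $s$ approaches $d+m$ as $d(\alpha-2)\to\infty$, so the saving from search disappears.

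- We give a quantum Bellman backup for smooth MDPs. With a one-dimensional state and $A\le\epsilon^{-1/2}$ actions, its cost scales as $A^{\max\{1/2,\,1-2/\alpha\}}$, and we prove that this is optimal.

- We show that polylogarithmically many approximate backups yield an $\epsilon$-optimal policy when the problem parameters are fixed. No mixing or span contraction is assumed.

**Related work.** For one-dimensional Lipschitz MDPs with finitely many actions, Ref. [2] obtains regret $\tilde O(T^{3/4})$. Ref. [3] reduces the exponent towards $2/3$ for smooth transition densities, and Ref. [1] states a quantum bound of $\tilde O(\sqrt T)$. Ref. [1] also states $\tilde O(\sqrt T)$ for Lipschitz MDPs in every dimension. By Theorem 4, that cannot hold for $d\ge2$ with a near-linear budget of calls. Appendix A discusses further work and the origins of our techniques.

## 2 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $k=\lceil\alpha\rceil-1$. We write $|\cdot|$ for the Euclidean norm and $\|v\|$ for the supremum norm of a function. The norm $\|f\|_\alpha$ is the maximum of the supremum norms of all partial derivatives of order at most $k$ and the $(\alpha-k)$-Hölder constants of those of order $k$. Unless stated otherwise, implied constants may depend on the parameters $d,m,A,\alpha,L,H$ of Section 3, which are fixed and known to the learner.

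**Computational model.** We count oracle calls. Other computation is free, and real arithmetic is exact, as in [1]. Every function that our algorithms store is semialgebraic, and hence measurable and finitely described. Ties between maximizers are broken lexicographically.

**Quantum subroutines.** We use only mean estimation and amplitude amplification. Both are stated in Appendix B.

## 3 Markov decision processes

The state space is $\mathcal X=[0,1]^d$ with $d\ge1$. The action space is $\mathcal A=[A]\times[0,1]^m$ and has at least two elements. The case $m=0$ gives finite actions, and $A=1$ gives a cube of actions. Thus $\mathcal Z=\mathcal X\times\mathcal A$ consists of $A$ unit cubes of dimension $D=d+m$, called *sheets*. Hölder norms on $\mathcal Z$ are maxima over sheets.

For a reward $r:\mathcal Z\to[0,1]$ and a transition kernel $p$, put
$$Pv(z)=\int v(y)\,p(dy|z),\qquad \mathcal Lv(x)=\max_{a\in\mathcal A}\,(r+Pv)(x,a).$$

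**Assumption 1.** For some $L\ge1$, we have $\|r\|_\alpha\le L$ and $\|Pv\|_\alpha\le L\|v\|$ for every bounded measurable $v$.

**Assumption 2.** For some $H\ge1$, there are $\rho^*\in[0,1]$ and a measurable $h$ with $\rho^*+h=\mathcal Lh$ and $\sup h-\inf h\le H$.

Here $\rho^*$ is the optimal average reward. For $m=0$ and $\alpha\le1$, Assumption 1 is the continuity assumption of [1, 2]. For $\alpha>1$, the difference inequalities in [1] force the functions to be constant in the state, so we use the usual Hölder classes.

### 3.1 Quantum-accessible environments

The oracle $\mathcal O_r$ returns $r(z)$. The oracle $\mathcal O_p$ maps $|z\rangle|\bar0\rangle$ to $|z\rangle|\psi_z\rangle$, where measuring a designated register of $|\psi_z\rangle$ gives a sample from $p(\cdot|z)$. Garbage registers are allowed. A *call* applies either oracle or its inverse, possibly controlled, to a superposition of inputs chosen by the learner.

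The learner follows one classical trajectory $(x^{(t)},a^{(t)})$ and may make at most $t$ calls in total before step $t$. Calls incur no regret. This is the hybrid model of [4] with a linear budget. Unlike [1], we do not tie the calls at a pair to its visit count. The minimax regret is
$$\mathcal R(T)=\inf_{\text{learners}}\ \sup\ \mathbb E\Big[T\rho^*-\sum_{t=1}^T r(x^{(t)},a^{(t)})\Big].$$
The supremum is over MDPs satisfying Assumptions 1 and 2, their oracles, and initial states.

### 3.2 Discretization of state and action spaces

Fix an integer $b\ge2$. A *box of level $j$* is a closed cube $I\times J$ in the grid of side $b^{-j}$ on one sheet. We call $I\subseteq\mathcal X$ its *state cube*. Each box has $b^D$ children at the next level. On each box we approximate by polynomials of degree at most $k$.

## 4 Value iteration

Let $f=r+Pv$. An *$\epsilon$-backup* of $v$ on $I\times J$, which is a box or all of $\mathcal Z$, is a pair of maps $U:I\to\mathbb R$ and $\pi:I\to J$ such that
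$$\max_{a\in J}f(x,a)-\epsilon\le U(x)\le f(x,\pi(x))\qquad\text{for all }x\in I.$$

### 4.1 Approximate value iteration

The operator $\mathcal L$ need not contract. Assumption 1 does make it a contraction once finitely many expectations are frozen, and those expectations can be found by bisection. This gives the following result, proved in Appendix C.1.

**Theorem 1.** *Under Assumptions 1 and 2, there is an integer $M=M(d,m,A,\alpha,L)$ with the following property. For $\epsilon\in(0,1/2)$, one can compute $v$ and $\pi$ with $\|v\|\le H+1$ and*
$$(r+Pv)(x,\pi(x))\ge v(x)+\rho^*-\epsilon\qquad\text{for all }x. \tag{2}$$
*This takes $O(\log^{M+2}(1/\epsilon))$ backups and point evaluations of $Pu$, for functions $u$ with $\|u\|\le H+1$. Each may have error $\Theta(\epsilon/\log^M(1/\epsilon))$.*

### 4.2 Quantum value iteration

Define
$$\sigma=\frac{d(\alpha-2)_+}{2},\qquad \beta=\max\Big\{\frac12,\frac{\sigma}{1+\sigma}\Big\},\qquad s_+=d+\frac m2+\frac{(\sigma-1)_+}{2}\min\Big\{1,\frac m{1+\sigma}\Big\}.$$

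**Theorem 2.** *Suppose Assumption 1 holds and $\|v\|\le H+1$. The constants below do not depend on $A$.*

*(a) For each fixed $\zeta>0$ and all $\epsilon,\delta\in(0,1/2)$, an $\epsilon$-backup can be computed with probability at least $1-\delta$ using $O\big(A^\beta\epsilon^{-1-s_+/\alpha-\zeta}\log^2(A/\delta)\big)$ calls.*

*(b) Let $d=1$ and $m=0$, so that $s_+=1$ and $\beta=\max\{1/2,1-2/\alpha\}$. For small $\epsilon$ and $2\le A\le\epsilon^{-1/2}$, success probability $2/3$ requires $\Omega(A^\beta\epsilon^{-1-1/\alpha})$ calls in the worst case.*

The algorithm exploits a dichotomy. If few children of a box contain near-optimal actions, the search below it can be pruned. If many do, all its actions have almost the same value as functions of the state. Boxes of the second kind over a given state cube fall into boundedly many clusters, and a convexity argument limits how often a cluster can improve the running maximum. Part (a) is proved in Appendix C.2 and part (b) in Appendix E.3.

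## 5 Quantum algorithm for online learning MDPs

**Algorithm 1.** For episodes $i=0,1,2,\dots$:

1. Run the planner of Theorem 1 with the backups of Theorem 2. Use failure probability $2^{-i}$ and the best accuracy whose cost bound is at most $2^{i-1}$ calls. If none is affordable, choose any policy.
2. Follow the resulting policy during steps $2^i\le t<2^{i+1}$.

**Theorem 3.** *Under Assumptions 1 and 2, $\mathcal R(T)\le T^{s_+/(\alpha+s_+)+o(1)}$.*

**Theorem 4.** *We have $\mathcal R(T)\ge T^{s/(\alpha+s)-o(1)}$ for each of the following values of $s$.*

1. *$s=d+m/2$, for all parameters.*
2. *$s=d+m(1-2/\alpha)$, if $\alpha>2$ and $1\le m\le d$.*
3. *$s=d+\dfrac m2+\dfrac{m(\kappa-1)}{2(\kappa+m+1)}$, where $\kappa=\dfrac{\max\{d,3\}(\alpha-2)}6$, if $\alpha>2$ and $m\ge1$.*
4. *$s=\alpha/4+m/2$, if $d=1$ and $m>\alpha$.*

*These bounds hold even if $r$ is known and $T^{1+o(1)}$ calls are available from the start.*

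The proofs are in Appendices D and E.

**Corollary 1.** *The rates in the table of Section 1 are minimax. If $m\ge1$ and $\alpha>\min\{4,2+6/d\}$, then $\mathcal R(T)$ exceeds (1) by a positive power of $T$.*

*Proof.* In the four rows of the table, $s_+$ equals the value in items 1, 1, 2 and 4 of Theorem 4, respectively. The last condition is equivalent to $\kappa>1$, so item 3 applies. $\square$

## 6 Discussion and conclusion

Higher smoothness lowers the regret, but past a critical order it also reduces the benefit of quantum search. For $d=m=1$, the action dimension counts with weight $1/2$ up to $\alpha=4$, and with weight $1-2/\alpha$ after that.

Our bounds do not match everywhere. The exact exponent remains open for $d=1$, $\alpha>4$ and $2\le m\le\alpha$. It is also open for $d\ge2$, $m\ge1$ and $\alpha>2+2/d$. For $d\ge2$, we locate the end of the quadratic speedup only within $[2+2/d,\min\{4,2+6/d\}]$. We have not optimized the $T^{o(1)}$ factor or the gate count, and we make no claim about models that charge regret for calls.

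## A Related work

For finite MDPs, Refs. [4, 6, 7] nest mean estimation inside maximum finding to obtain a $\sqrt A$ dependence. The average-reward planner of [4] assumes span contraction. Ref. [8] obtains polylogarithmic quantum regret in episodic tabular and linear mixture MDPs, and Ref. [9] treats quantum Lipschitz bandits. Classical episodic learning with higher smoothness and local polynomials is studied in [10]. In numerical analysis, the closest results concern a single maximum [5] and parameter-dependent integrals [11]. Theorem 2 concerns parameter-dependent maxima.

Several of our arguments adapt known ideas.

- Splitting a kernel into a finite-rank part and a contraction is the classical quasi-compactness argument. Nested bisection for nonexpansive maps is due to Shellman and Sikorski [14].
- The dichotomy in Appendix C.2 is modelled on the broad–narrow method [15]. It uses a discrete Remez principle as in [17], and Lemma 4 follows Dudley's approach to convex approximation [18].
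- The lower bound uses Ambainis's adversary method [19]. Pattern 3 uses convexity in integer coordinates in the manner of Behrend [20], and is motivated by the point–line separation problem of [21]. Pattern 4 is a version of Whitney's example [22].

## B Quantum subroutines

**Fact 1** (Mean estimation [12, 13]). *For a known $v$ with $\|v\|=O(1)$, there is a circuit, controlled on $z$, that estimates $Pv(z)$ within $\xi$ with probability at least $1-\delta$. It uses $O(\xi^{-1}\log(1/\delta))$ calls.*

**Fact 2** (Amplitude amplification [12]). *Suppose a circuit produces a flagged outcome with probability $p$, and let $p_0\in(0,1]$. With $O(p_0^{-1/2}\log(1/\delta))$ uses of the circuit and its inverse, one can either obtain one of its flagged outcomes or report failure. If $p\ge p_0$, failure has probability at most $\delta$.*

We may analyze our algorithms as if Fact 1 never erred. Its circuit is within $O(\sqrt\delta)$ in operator norm of a unitary whose output is supported on correct estimates. Replacing $Q$ uses by this unitary changes the output law by $O(Q\sqrt\delta)$. Making this negligible costs a logarithmic factor. Every algorithm is stopped if it exceeds its stated budget.

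## C Value iteration

### C.1 Results on approximate value iteration

Put $\bar H=H+1$. By Assumption 1, we can cover $\mathcal Z$ by $M=M(d,m,A,\alpha,L)$ boxes $I_c\times J_c$ with centres $z_c$ such that
$$|Pv(z)-Pv(z_c)|\le\tfrac12\|v\|\qquad(z\in I_c\times J_c).$$
Fix $\gamma\in(0,1)$ and $\rho\in[0,1]$, and let $\mu_c(v)=\gamma Pv(z_c)$. For $0\le i\le M$ and $t=(t_{i+1},\dots,t_M)$, define
$$\Phi_{i,t}v(x)=\max_{c:\,x\in I_c}\ \max_{a\in J_c}\big\{(r+\gamma Pv)(x,a)-\rho+\mathbb 1_{c>i}\,(t_c-\mu_c(v))\big\}.$$
Then $\Phi_Mv=\mathcal L(\gamma v)-\rho$. Terms with $c>i$ are $\frac12$-Lipschitz in $v$, and the others are $1$-Lipschitz. In particular, $\Phi_{0,t}$ is a $\frac12$-contraction. Writing $\Phi^y=\Phi_{i-1,(y,t)}$, we also have
$$\|\Phi^yv-\Phi^{y'}v'\|\le\max\big\{\|v-v'\|,\ \tfrac12\|v-v'\|+|y-y'|\big\}, \tag{3}$$
$$\|\Phi_{i,t}v-\Phi^yv\|\le|y-\mu_i(v)|. \tag{4}$$

A *band* is a set $B=\{v:\underline v\le v\le\overline v\}$ with $-\bar H\le\underline v\le\overline v\le\bar H$. Let $\Pi_B$ denote pointwise clipping to $B$, which is nonexpansive.

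**Lemma 1.** *Let $\xi\in(0,1)$ and $N=\lceil\log_2(2\bar H/\xi)\rceil$. For any $i,t,B$, one can find $v\in B$ with*
$$\|\Pi_B\Phi_{i,t}v-v\|\le e_i:=5\xi(N+2)^i.$$
*This takes at most $(N+2)^{i+1}$ evaluations of maps $\Phi_{0,\cdot}$ and $\mu_c$, each with error at most $\xi$.*

*Proof.* For $i=0$, apply the approximate map and clip, $N$ times. The result is within $3\xi$ of the fixed point of $\Pi_B\Phi_{0,t}$, so its residual is at most $5\xi$.

For $i\ge1$, we maintain numbers $y^-<y^+$ and functions $v^\pm\in B$. With $\Delta=y^+-y^-$, they satisfy
$$\|v^+-v^-\|\le2\Delta,\qquad\|\Pi_B\Phi^{y^\pm}v^\pm-v^\pm\|\le E,\qquad \mu_i(v^-)\ge y^--\xi,\qquad\mu_i(v^+)\le y^++\xi.$$
Two recursive calls establish this with $y^\pm=\pm\bar H$ and $E=e_{i-1}$.

Let $y$ be the midpoint, and let $B'$ consist of the functions in $B$ within $\Delta$ of both $v^+$ and $v^-$. This is a band containing $(v^++v^-)/2$. For $v\in B'$, (3) gives
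$$\|\Pi_B\Phi^yv-v^\pm\|\le\Delta+E.$$
If finitely many intervals intersect, a number within $E$ of each is within $E$ of their intersection. Since $\Pi_{B'}=\Pi_{B'}\Pi_B$, it follows that $\|\Pi_{B'}\Phi^yv-\Pi_B\Phi^yv\|\le E$.

A recursive call on $B'$ therefore returns $v\in B'$ with $\|\Pi_B\Phi^yv-v\|\le E+e_{i-1}$. If the estimate of $\mu_i(v)$ is at least $y$, replace $(y^-,v^-)$ by $(y,v)$. Otherwise replace $(y^+,v^+)$. The invariants persist, with $\Delta$ halved and $E$ increased by $e_{i-1}$.

After $N$ steps, $\Delta\le\xi$. Then $\mu_i(v^-)\le\mu_i(v^+)+2\xi\le y^-+4\xi$, so $|\mu_i(v^-)-y^-|\le4\xi$. By (4), the residual of $v^-$ is at most $(N+1)e_{i-1}+4\xi\le e_i$. The evaluation counts satisfy $c_0=N$ and $c_i=(N+2)c_{i-1}+N$, which gives the stated bound. $\square$

**Proof of Theorem 1.** Put $e=\epsilon/(2\bar H+3)$ and $\gamma=1-2e$. Choose $\xi\asymp\epsilon/\log^M(1/\epsilon)$ with $e_M\le e$, and let $B=\{v:\|v\|\le\bar H\}$. One evaluation of $\Phi_{0,t}$ takes $M$ backups and $M$ point evaluations, each with error $\xi/2$.

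For a trial value $\rho$, the map $F=\Pi_B\Phi_M$ is a monotone $\gamma$-contraction. Lemma 1 returns $v$ with $\|Fv-v\|\le e$. This $v$ is within $e/(1-\gamma)=1/2$ of the fixed point $\bar v$. *Accept* $\rho$ if $\inf v\ge-H-1/2$.

Every $\rho\le\rho^*$ is accepted. To see this, normalize $-H\le h\le0$. Then $\gamma h\ge h$, so $Fh\ge h$, and hence $\bar v\ge h\ge-H$.

If $\rho$ is accepted, then $Fv\ge v-e>-\bar H$, so the lower clipping is inactive. Thus $\mathcal L(\gamma v)-\rho\ge v-e$, and
$$\mathcal Lv\ge v+\rho-(2\bar H+1)e.$$
Bisection on $[0,1]$ finds an accepted $\rho\ge\rho^*-e$ in $O(\log(1/\epsilon))$ trials. An $e$-backup of the corresponding $v$ gives (2). $\square$

### C.2 Quantum value iteration

We prove Theorem 2(a). After rescaling, we may assume that the domain is $\mathcal Z$ and that $\|f\|_\alpha\le1$. Let $V(x)=\max_af(x,a)$. We use the following consequence of Wongkew's bound on neighbourhoods of varieties.

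**Fact 3** ([16]). *Divide $[0,1]^l$ into $b^l$ equal closed cubes. The zero set of a nonzero polynomial of degree at most $k$ meets at most $C(k,l)\,b^{l-1}$ of them.*

Choose an integer $C_0\ge\max\{2,\ C(k,d),\ C(k,D)+2m\}$. Let $b>C_0$ be a large constant and put $W=C_0b^{D-1}$. Implied constants in this subsection may depend on $b$ but not on $A$. The constant $C_0$ does not depend on $b$.

Put $\eta_j=c_1b^{-j\alpha}$ for a sufficiently large $c_1=c_1(D,\alpha)\ge1$. We maintain $U$ and $\pi$ with $U(x)\le f(x,\pi(x))$, starting from $U=-1$. The function $U$ only increases. The algorithm runs in stages, and stage $n$ ends with
$$V-U\le(2n+5)\eta_n. \tag{5}$$
This holds initially with $n=0$. Fix a stage $n\ge1$ and write
$$w=b^{-n},\qquad\eta=\eta_n,\qquad\Gamma=(2n+3)b^\alpha,\qquad\tau_j=(2j+5)\eta.$$
By the preceding stage, $V-\Gamma\eta\le U\le V$ throughout. Boxes of level $n$ are *leaves*. We use three operations.

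- **Fit** a box $R$ of level $j\le n$. Evaluate $f$ to accuracy $w^\alpha$ at a fixed, rescaled set of interpolation nodes. By Taylor's theorem, this gives a polynomial $p_R$ with $|p_R-f|\le\eta_j$ on $R$. The *score* of $R$ is $\sup_R(p_R-U)$.
- **Expand** a box. Fit all its children and keep the $W$ with the highest scores.
- **Insert** a fitted leaf $R=I\times J$. Wherever $\max_{a\in J}p_R(x,a)-\eta>U(x)$ on $I$, raise $U(x)$ to this value and let $\pi(x)$ be the maximizer. This preserves $U(x)\le f(x,\pi(x))$, and afterwards $f-U\le2\eta$ on $R$.

**Algorithm 2** (Stage $n$ of the quantum backup). For passes $j=0,\dots,n$:

1. Put $N_j=Ab^{jD}W^{n-j}$, $K_j=\lceil b^{nd+(n-j)\sigma}\rceil$ and $G_j=\min\{N_j,K_j\}$.
2. List all boxes of level $j$. While the list has fewer than $G_j$ boxes, expand all of them and replace them by their kept children.
3. Split the list into $G_j$ groups whose sizes differ by at most one.
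4. For each group, define the following probe. Pick a uniformly random box in the group. Repeatedly expand and move to a uniformly random kept child, until a leaf is reached. Fit the leaf, and flag it if its score exceeds $\tau_j-\eta$.
5. For each group, apply Fact 2 to its probe with $p_0=G_j/(2N_j)$. Insert the returned leaf with its returned fit. Repeat until failure is reported.

Step 2 stops by level $n$, where the list would have $N_j$ boxes. We condition on Fact 2 never failing when $p\ge p_0$.

For the analysis, call a box of level $i$ *live* if it contains a point with $f-V\ge-(\Gamma+2)\eta_i$. Call a box of level less than $n$ *broad* if more than $W$ of its children are live. The *shadow* of a broad box is the set of state cubes of its live children. The *excess* of a leaf $R$ is $\sup_R(f-U)$.

**Lemma 2.** *After pass $j$, every leaf with excess greater than $\tau_j$ has a broad ancestor of level at least $j$. In particular, (5) holds after pass $n$.*

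*Proof.* Suppose $R$ is a counterexample. Its excess was greater than $\tau_j$ throughout the pass. Its ancestor of level $i$, or $R$ itself when $i=n$, therefore always has score at least $-\eta_i$. Any box of level $i$ with such a score is live.

Hence, whenever a non-broad ancestor of $R$ is expanded, the child containing $R$ is kept. So $R$ lies in a box of the final list. The probe for that group reaches $R$ with probability at least $G_j/(2N_j)$, and then flags it. The last amplification for this group could not have reported failure. $\square$

It remains to bound the number of insertions.

**Lemma 3.** *Let $\alpha>2$. Suppose $I\times J$ and $I\times J'$ are broad, have side $\ell$, and have the same shadow. For $a\in J$ and $a'\in J'$, the function $g=f(\cdot,a)-f(\cdot,a')$ satisfies*
$$|\nabla g|=O(\Gamma\ell^{\alpha-1}),\qquad|\nabla^2g|=O(\Gamma\ell^{\alpha-2})\qquad\text{on }I.$$

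*Proof.* Rescale the boxes to unit cubes and divide $f$ by $\ell^\alpha$. On each box, $f$ is now within $O(1)$ in $C^2$ norm of its Taylor polynomial.

We first show that $f$ varies by $O(\Gamma)$ across the actions of a broad box, at each fixed state. There is nothing to show if $m=0$. Otherwise, for a polynomial $q$ of degree at most $k$, put
$$\Psi(q)=\max_{R\text{ a live child}}\ \min_{(x,u)\in R}\Big[\max_{u'\in J}q(x,u')-q(x,u)\Big].$$
This functional is continuous and positively homogeneous. It is unchanged by adding a polynomial in $x$.

If $q$ depends on the action, some action derivative $\partial q$ is a nonzero polynomial. All maximizing pairs lie in $(I\times\partial J)\cup\{\partial q=0\}$. By Fact 3, this set meets at most $W$ children, so $\Psi(q)>0$.

By compactness, the distance from $q$ to the polynomials in $x$ is therefore $O(\Psi(q))$. The constant is uniform because there are finitely many possible sets of children. For the Taylor polynomial of $f$, liveness gives $\Psi=O(\Gamma)$. This proves the claim.

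Consequently, each cube of the shadow contains a point where $f(\cdot,a)\ge V-O(\Gamma)$, and a point where $f(\cdot,a')\ge V-O(\Gamma)$. At the first $g\ge-O(\Gamma)$, and at the second $g\le O(\Gamma)$. By continuity, the cube contains a point where $|g|=O(\Gamma)$.

The shadow has more than $W/b^m=C_0b^{d-1}$ cubes. By Fact 3, the functional $q\mapsto\max_{C\text{ in the shadow}}\min_C|q|$ is positive on nonzero polynomials in $x$ of degree at most $k$. The same compactness argument shows that the Taylor polynomial of $g$ has coefficients $O(\Gamma)$. Undoing the scaling finishes the proof. $\square$

**Lemma 4.** *Let $I$ be a state cube of side $\ell\ge w$, and let $\lambda\ge\eta/w^2$. Suppose we have functions $g_1,\dots,g_F$ on $I$, level-$n$ state cubes $I_i\subseteq I$, points $x_i\in I_i$, and vectors $y_i$ with $|y_i|\le\lambda\ell$. Assume that*

1. *$|g_i(x)-g_i(x_i)-y_i\cdot(x-x_i)|\le\lambda|x-x_i|^2+\eta/8$ for all $x\in I$;*
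2. *$g_i(x_i)\ge g_l(x_i)-\Gamma\eta$ for all $i,l$;*
3. *$g_i(x_i)>g_l(x_i)+\eta$ whenever $l<i$ and $I_l=I_i$.*

*Then $F\le\Gamma^{O(1)}(\lambda\ell^2/\eta)^{d/2}$.*

*Proof.* Rescale lengths and values so that $\lambda=\eta=1$. Now $\ell\ge w\ge1$, and we must show $F\le\Gamma^{O(1)}\ell^d$.

Put $u=x_l-x_i$. Conditions 1 and 2 give
$$g_l(x_l)+\Gamma\ge g_i(x_i)+y_i\cdot u-|u|^2-\tfrac18. \tag{6}$$
Add the same inequality with $i$ and $l$ exchanged. With $t_i=y_i+3x_i$, we obtain
$$(t_l-t_i)\cdot u\ge|u|^2-3\Gamma.$$
The vectors $t_i$ lie in a set of diameter $O(\ell)$. Split them into $O(\ell^d)$ classes of diameter at most one. Within a class, the last inequality gives $|x_l-x_i|\le3\sqrt\Gamma$, and hence $|y_l-y_i|\le10\sqrt\Gamma$.

Fix a class. Subtract a common affine function so that one member has $g_l(x_l)=0$ and $y_l=0$. Every member then has $|y_i|\le10\sqrt\Gamma$. Applying (6) in both directions gives $|g_i(x_i)|=O(\Gamma)$.

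Subdivide the class by the cube $I_i$, by the position of $x_i$ to within $1/(40\sqrt\Gamma)$, and by the value $g_i(x_i)$ to within $1/4$. There are $\Gamma^{O(1)}$ parts. If $l<i$ were in one part, condition 1 would give
$$g_l(x_i)\ge g_l(x_l)-\tfrac14-\tfrac1{1600}-\tfrac18>g_i(x_i)-1.$$
This contradicts condition 3, so each part has at most one member. $\square$

**Lemma 5.** *Pass $j$ makes $O(n^{O(1)}G_j)$ insertions.*

*Proof.* An inserted leaf has excess greater than $\tau_j-2\eta\ge3\eta$ before insertion, and at most $2\eta$ afterwards. So no leaf is inserted twice. If $G_j=N_j$, the list consists of $N_j$ leaves and we are done. It remains to prove the bound with $K_j$ in place of $G_j$.

In the $i$-th inserted leaf, choose $(x_i,a_i)$ with $f(x_i,a_i)>U(x_i)+3\eta$ just before insertion. Let $I_i$ be the leaf's state cube. The functions $g_i=f(\cdot,a_i)$ satisfy condition 2 of Lemma 4, because $U\ge V-\Gamma\eta$. They satisfy condition 3, because an earlier insertion over $I_i$ ensures $U(x_i)\ge f(x_i,a_l)-2\eta$. Both conditions survive passing to a subsequence and subtracting a common function. There are three cases.

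*Case $\alpha\le2$.* Take $y_i=\nabla g_i(x_i)$ if $\alpha>1$, and $y_i=0$ otherwise. The remainder is $O(|x-x_i|^\alpha)$, which is at most $\eta/8+O(w^{\alpha-2})|x-x_i|^2$. Lemma 4 with $\ell=1$ and $\lambda\asymp w^{\alpha-2}$ gives $O(n^{O(1)}w^{-d})$ insertions. Here $K_j=w^{-d}$.

*Case $\alpha>2$ and $j=0$.* Apply Lemma 4 with $\ell=1$ and $\lambda\asymp1$. It gives $O(n^{O(1)}w^{-\alpha d/2})=O(n^{O(1)}K_0)$ insertions.

*Case $\alpha>2$ and $j\ge1$.* Each inserted leaf has excess greater than $\tau_{j-1}$. By Lemma 2, it has a broad ancestor of some level $l\ge j-1$. Choose one, and classify the insertions by its level, state cube and shadow. Level $l$ contributes $O(b^{ld})$ classes.

In each class, subtract the function of its first member. By Lemma 3, Lemma 4 applies with $\ell=b^{-l}$ and $\lambda\asymp\Gamma\ell^{\alpha-2}$. Up to a factor $O(n^{O(1)})$, the total is
$$\sum_{l=j-1}^{n-1}b^{ld}\,b^{(n-l)\alpha d/2}=\sum_{l=j-1}^{n-1}b^{nd+(n-l)\sigma}=O(nK_j).\qquad\square$$

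**Proof of Theorem 2(a).** Step 2 of pass $j$ takes $O(nG_j)$ evaluations, and a probe takes $O(n)$. By Lemma 5 there are $O(n^{O(1)}G_j)$ amplifications. Apart from logarithmic factors, the pass therefore takes $O(n^{O(1)}\sqrt{N_jG_j})$ evaluations.

Put $\bar A=Ab^{nm}$ and $\Lambda=b^{n-j}\in[1,b^n]$. Then $N_j\le C_0^nb^{nd}\bar A/\Lambda$ and $K_j\le2b^{nd}\Lambda^\sigma$, so
$$\sqrt{N_jG_j}\le2C_0^nb^{nd}\min\Big\{\bar A/\Lambda,\ \sqrt{\bar A\Lambda^{\sigma-1}}\Big\}.$$
If $\sigma\le1$, the minimum is at most $\bar A^{1/2}$. If $\sigma>1$, its two terms cross at $\Lambda=\bar A^{1/(1+\sigma)}$, so it is at most $\bar A^{\sigma/(1+\sigma)}$. It is then also at most $\bar A^{1/2}b^{n(\sigma-1)/2}$. In every case,
$$\sqrt{N_jG_j}\le2C_0^nA^\beta b^{ns_+}.$$

Stop at the first stage with $(2n+5)\eta_n\le\epsilon$. Then $b^{n\alpha}=O(\epsilon^{-1}\log(1/\epsilon))$. An evaluation costs $O(b^{n\alpha})$ calls, apart from the logarithm in Fact 1. Choose $b$ so that $\log C_0/(\alpha\log b)<\zeta/2$. Summing over passes and stages, and including the logarithms from Facts 1 and 2, gives the stated bound. $\square$

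## D Proof of Theorem 3

Fix $\zeta>0$. By Theorems 1 and 2(a), for large $i$ the budget of episode $i$ suffices for accuracy
$$\epsilon_i=O\big(2^{-i\alpha/(\alpha+s_+)+i\zeta}\big).$$
Suppose the planner succeeds. By (2), each step of the episode satisfies
$$\rho^*-r(x^{(t)},a^{(t)})\le\epsilon_i+Pv(x^{(t)},a^{(t)})-v(x^{(t)}).$$
The last two terms telescope in expectation and contribute at most $2(H+1)$. Failure of the planner contributes at most $2^i\cdot2^{-i}=1$. The expected regret is therefore at most
$$O(1)+\sum_{i\le\log_2T}\big(2^i\epsilon_i+2H+3\big)=O\big(T^{s_+/(\alpha+s_+)+\zeta}\big).$$
Since $\zeta$ is arbitrary, the theorem follows. $\square$

## E Proof of Theorem 4

Distances in this appendix are in the maximum norm, and different sheets are infinitely far apart.

### E.1 Hiding many search problems

A *$(K,N)$-pattern at scale $w\le1$* consists of a function $q_0\le0$ on $\mathbb R^d\times\mathcal A$ with $\|q_0\|_\alpha=O(1)$, distinct *sites* $x_1,\dots,x_K\in[0,1]^d$, and $N\ge2$ actions $a_{ij}$ for each site. We require two properties.

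- **(P1)** The points $z_{ij}=(x_i,a_{ij})$ are pairwise at least $3w$ apart, and $q_0(z_{ij})=0$.
- **(P2)** If $(x_i,a)$ is within $w$ of $z_{i'j}$ with $i'\ne i$, then $q_0(x_i,a)\le-w^\alpha$.

The sites themselves may be much closer together than $w$.

Fix a smooth $\phi$ supported in $[-1,1]^D$ with $0\le\phi\le1=\phi(0)$. For $\theta\in\{0,\dots,N\}^K$, put
$$q_\theta(z)=q_0(z)+w^\alpha\sum_{i:\,\theta_i\ne0}\phi\big((z-z_{i\theta_i})/w\big),$$
where each bump lives on the sheet of its centre. By (P1), $\|q_\theta\|_\alpha=O(1)$. By (P1) and (P2), the maximum of $q_\theta(x_i,\cdot)$ is $0$ if $\theta_i=0$, and $w^\alpha$ otherwise. In the second case, every action farther than $w$ from $a_{i\theta_i}$ has value at most zero.

**The MDP.** Let $\iota_+$ and $\iota_-$ map $[0,1]^d$ affinely onto two disjoint subcubes of $\mathcal X$. Fix a smooth $\chi:\mathcal X\to\mathbb R^d$ with $\chi\circ\iota_\pm=\mathrm{id}$. Fix also a smooth $\varphi:\mathcal X\to[-1,1]$ equal to $\pm1$ on the two subcubes. Let $\nu_\pm$ be uniform on the points $\iota_\pm(x_i)$. For a small constant $c>0$, define
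$$r(x,a)=\tfrac12+c\varphi(x),\qquad p(\cdot|x,a)=\frac{\nu_++\nu_-}2+c\,q_\theta(\chi(x),a)\,(\nu_+-\nu_-).$$
Put $h(x)=\frac12+c\varphi(x)+2c^2\max_aq_\theta(\chi(x),a)$. Since $\nu_+h-\nu_-h=2c$, we have $\rho^*+h=\mathcal Lh$ with $\rho^*=(\nu_+h+\nu_-h)/2$. For small $c$, Assumptions 1 and 2 hold with $L=H=1$. Telescoping shows that the expected regret is at least
$$2c^2\,\mathbb E\sum_{t=1}^T\Big[\max_aq_\theta(\chi(x^{(t)}),a)-q_\theta(\chi(x^{(t)}),a^{(t)})\Big]-1. \tag{7}$$

We implement $\mathcal O_p$ by rotating one qubit so that it equals $1$ with probability $\frac12+cq_\theta(\chi(x),a)$. A fixed unitary then prepares a sample from $\nu_+$ or $\nu_-$, according to this qubit.

Draw the coordinates of $\theta$ independently. Each is $0$ with probability $1/2$, and otherwise uniform on $[N]$. Let $\theta^{i\to j}$ be $\theta$ with coordinate $i$ set to $j$.

**Lemma 6.** *Consider an algorithm making $Q$ calls. Averaged over $\theta$ and uniform $(i,j)\in[K]\times[N]$, the total variation distance between its outputs under $\theta^{i\to0}$ and $\theta^{i\to j}$ is*
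$$O\Big(\big(Qw^\alpha/(K\sqrt N)\big)^{1/2}\Big).$$

*Proof.* Defer all measurements, and let $\psi_\theta$ be the state before a given call. Let $\Pi_{ij}$ project onto the query inputs $(x,a)$ for which $(\chi(x),a)$ is within $w$ of $z_{ij}$. These projectors are mutually orthogonal.

The two oracles, and their inverses, differ only on the range of $\Pi_{ij}$, and there by $O(w^\alpha)$ in norm. The call therefore changes $\langle\psi_{\theta^{i\to0}},\psi_{\theta^{i\to j}}\rangle$ by at most
$$O(w^\alpha)\,\|\Pi_{ij}\psi_{\theta^{i\to0}}\|_2\,\|\Pi_{ij}\psi_{\theta^{i\to j}}\|_2.$$
By the choice of prior and orthogonality,
$$\mathbb E\|\Pi_{ij}\psi_{\theta^{i\to0}}\|_2^2=\frac2{KN}\,\mathbb E_\theta\sum_{i:\,\theta_i=0}\sum_j\|\Pi_{ij}\psi_\theta\|_2^2\le\frac2{KN},$$
$$\mathbb E\|\Pi_{ij}\psi_{\theta^{i\to j}}\|_2^2=\frac2K\,\mathbb E_\theta\sum_{i:\,\theta_i\ne0}\|\Pi_{i\theta_i}\psi_\theta\|_2^2\le\frac2K.$$
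By Cauchy–Schwarz, the average change per call is $O(w^\alpha/(K\sqrt N))$. The inner products start at one. The final total variation distance is at most $(2-2\operatorname{Re}\langle\psi_{\theta^{i\to0}},\psi_{\theta^{i\to j}}\rangle)^{1/2}$, so Jensen's inequality finishes the proof. $\square$

**Lemma 7.** *Let $s>0$. Suppose that for every small $w$ there is a pattern with $K\sqrt N\asymp w^{-s}$. Then every learner with $Q\le T^{1+o(1)}$ calls has worst-case expected regret at least $T^{s/(\alpha+s)-o(1)}$.*

*Proof.* A real transition can be simulated by one call, so the whole interaction uses at most $T+Q$ calls. Take $w=c'(T+Q)^{-1/(\alpha+s)}$, with $c'$ small enough that the bound in Lemma 6 is at most $1/8$. For large $T$ we have $T\ge8K$.

Draw the initial state from $\nu_+$. The sites $\chi(x^{(t)})$ are then independent and uniform. By Chebyshev's inequality, site $i$ is visited at least $T/(2K)$ times with probability at least $1/2$.

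Let $E_{ij}$ be the event that, on at least $T/(4K)$ visits to site $i$, the action is farther than $w$ from $a_{ij}$. If there are at least $T/(2K)$ visits, then by (P1) this event fails for at most one $j$. Its average probability under $\theta^{i\to0}$ is thus at least $\frac12(1-\frac1N)\ge\frac14$.

Its average probability under $\theta^{i\to j}$ is therefore at least $1/8$. By (7), the regret averaged over $\theta$ is at least
$$2c^2w^\alpha\cdot K\cdot\frac12\cdot\frac18\cdot\frac T{4K}-1=\frac{c^2Tw^\alpha}{32}-1.\qquad\square$$

### E.2 Four patterns

The following patterns give the four items of Theorem 4. Throughout, $w$ is small and sites are restricted to $[0,1]^d$. When $m\ge1$, the construction uses the first sheet, and $q_0=0$ on the others.

**Pattern 1.** Take $q_0=0$ and a grid of sites with spacing $3w$. For $m\ge1$, take a grid of actions with the same spacing. For $m=0$, take all $A$ actions. Then $K\sqrt N\asymp w^{-d-m/2}$.

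**Pattern 2.** Put $\ell=w^{1-2/\alpha}$ and
$$q_0(x,a)=-\ell^\alpha\sum_{l=1}^m\sin^2\big(2\pi(x_l/\ell-a_l)\big),$$
where subscripts denote coordinates. Since $\ell\le1$, we have $\|q_0\|_\alpha=O(1)$.

For each label $u\in(3w\mathbb Z\cap[0,\frac14])^m$, take the sites with $x_l\in\ell(u_l+\mathbb Z)$ for $l\le m$ and $x_l\in3w\mathbb Z$ for $l>m$. Give them the two actions $u$ and $u+(\frac12,\dots,\frac12)$. Sites with the same label are $3w$-separated, and so are distinct actions. Hence (P1) holds.

In (P2), the two sites must have different labels. For some $l$, the number $x_l/\ell-a_l$ is then at distance at least $2w$ from $\frac12\mathbb Z$. Thus $q_0\le-\ell^\alpha w^2=-w^\alpha$. Finally, $N=2$ and
$$K\asymp(w\ell)^{-m}w^{m-d}=w^{-d-m(1-2/\alpha)}.$$

**Pattern 3.** Put $\Lambda=w^{-m/(\kappa+m+1)}$ and $\ell=w\Lambda$, so that $\Lambda^{1+\kappa}=\ell^{-m}$. Let $G=1$ if $d\le3$, and $G=\lceil\Lambda^{(\alpha-2)/6}\rceil$ otherwise. Put $F=dG^2$ and $E=\lfloor\Lambda^{\alpha/2}/F\rfloor$.

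Use coordinates $x=(3wY/F,\ \ell Z/(FE))$ with $Y\in\mathbb R^{d-1}$ and $Z\in\mathbb R$. For each label $(u,e)\in[G]^{d-1}\times[E]$, define
$$\Theta_{u,e}(x)=\frac{Z-2u\cdot Y+|u|^2-Fe}{FE}.$$
Since $G^3=O(\Lambda^{\alpha/2-1})$, this affine function has gradient $O(1/\ell)$ in $x$. The number of labels is
$$G^{d-1}E\asymp\Lambda^{1+\kappa}=\ell^{-m}.$$
We can therefore give each label its own action cube of side $\asymp\ell$. Let $\omega_{u,e}$ be a rescaled smooth cutoff with values in $[0,1]$, supported inside that cube and equal to one on its middle third. Define
$$q_0(x,a)=\ell^\alpha\Big(-1+\sum_{u,e}\omega_{u,e}(a)\cos^2(\pi\Theta_{u,e}(x))\Big).$$
Then $q_0\le0$ and $\|q_0\|_\alpha=O(1)$.

The sites with label $(u,e)$ are the points with $Y\in u+F\mathbb Z^{d-1}$ and $\Theta_{u,e}\in\mathbb Z$. They are $3w$-separated, and there are $\asymp w^{1-d}/\ell$ of them. Give them $N\asymp\Lambda^m$ actions that are $3w$-separated and lie in the middle ninth of the label's cube. This gives (P1).

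At a site with label $(u,e)$, consider another label $(u',e')$. The integer
$$FE(\Theta_{u',e'}-\Theta_{u,e})=2(u-u')\cdot Y+|u'|^2-|u|^2+F(e-e')$$
is congruent to $|u-u'|^2$ modulo $F$. If $u\ne u'$, this residue lies strictly between $0$ and $F$. If $u=u'$, the integer is $F(e-e')$. In neither case is it a multiple of $FE$.

Hence $\Theta_{u',e'}$ is at distance at least $1/(FE)\ge\Lambda^{-\alpha/2}$ from $\mathbb Z$. This shows that sites with different labels are distinct. It also gives $q_0\le-\ell^\alpha\Lambda^{-\alpha}=-w^\alpha$ on the middle third of the other label's cube, which proves (P2). Finally,
$$K\sqrt N\asymp w^{-d}\Lambda^{\kappa+m/2}=w^{-s},$$
with $s$ as in item 3.

**Pattern 4.** Since $m>\alpha$, we can fix a large integer $b\ge3$ with $b^m>(3b)^\alpha$. Start with the action cube as generation zero. Split each cube of generation $i-1$ into $b^m$ equal cubes, numbered $0,\dots,b^m-1$. Their middle thirds form generation $i$.

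On subcube number $j$, let $\omega_i$ be $jb^{-mi}$ times a rescaled cutoff as in Pattern 3. Then
$$\|\omega_i\|_\alpha=O\big(b^{-m(i-1)}(3b)^{i\alpha}\big),$$
which is summable in $i$.

Let $n$ be largest with $B=b^{mn}\le w^{-\alpha/2}$, and put $\omega=\sum_{i\le n}\omega_i$. This function is constant on each cube of generation $n$. It takes each value $e/B$, for $0\le e<B$, on exactly one of them. These cubes have side $(3b)^{-n}\ge w^{\alpha/m}$, which is much larger than $w$.

Take $q_0(x,a)=-4\sin^2(x-\omega(a))$ and the sites $e/B$. Give each site a $3w$-spaced grid in the middle third of the corresponding cube. Then (P1) holds. On any other cube of generation $n$, we have $q_0\le-B^{-2}\le-w^\alpha$ at that site, so (P2) holds. We obtain
$$K\sqrt N\asymp B\big((3b)^{-n}/w\big)^{m/2}\asymp w^{-\alpha/4-m/2+\zeta},\qquad\zeta=\frac{\alpha\log3}{4\log b}.$$
Since $b$ can be arbitrarily large, item 4 follows. Together with Lemma 7, this completes the proof of Theorem 4. $\square$

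### E.3 Proof of Theorem 2(b)

Use the MDP of Appendix E.1 with $c^2w^\alpha=\epsilon$, and take $v=\frac12+c\varphi$. Then
$$\mathcal Lv(\iota_+(x_i))=1+c+2\epsilon\,\mathbb 1_{\theta_i\ne0}.$$
An $\epsilon$-backup therefore reveals which coordinates of $\theta$ are zero. By Lemma 6, it requires $\Omega(K\sqrt N/\epsilon)$ calls. Pattern 1 gives $K\sqrt N\asymp\sqrt A/w$.

For the other exponent, let $B=\min\{\lfloor A/2\rfloor,\lfloor(3w)^{-\alpha/2}\rfloor\}$. Then $B\asymp A$, because $A\le\epsilon^{-1/2}$. Put $\ell=3wB^{2/\alpha}\le1$. Assign two actions to each $e\in[B]$, and on them set
$$q_0=-\ell^\alpha\sin^2\big(\pi(x/\ell-e/B)\big).$$
Put $q_0=0$ on unused actions. The sites with label $e$ are the points of $\ell(e/B+\mathbb Z)$ in $[0,1]$.

Property (P1) holds because $\ell\ge3w$. Property (P2) holds because $\ell^\alpha/B^2\ge w^\alpha$. There are $K\ge B/\ell\asymp A^{1-2/\alpha}/w$ sites. Since $w\asymp\epsilon^{1/\alpha}$, the two patterns together give the claimed bound. $\square$
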